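\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\step}[1]{\vskip2mm\noindent\textbf{\underline{#1}:}}

\title{A note on the maximum R\'enyi entropy of ultra log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Among ultra log-concave distributions with mean $\mu>0$, the Poisson law is known to maximize the R\'enyi entropy of order $\alpha$ when $\alpha\le1$, and when $\alpha=\infty$ and $\mu$ is an integer. We show that it never does so for $1<\alpha<\infty$, and we describe the maximizers. They have finite support and consist of Poisson weights followed by a power tail, which has at most one atom if $\alpha\ge2$ or $\mu\ge7$. For $\alpha=2$ and integral $\mu$, the unique maximizer is a Poisson law conditioned on $\{0,\dots,5\mu-1\}$. For fixed $\alpha$ and large $\mu$, the maximizer is unique and its support ends at $\frac{3\alpha-1}{\alpha-1}\mu+O(1)$. In the class of order $d$, with $\alpha,p$ fixed and $d$ large, $\Bin(d,p)$ is the maximizer for its mean if $\min(p,1-p)>\frac{\alpha-1}{4\alpha-2}$, and is not a maximizer if $\min(p,1-p)<\frac{\alpha-1}{4\alpha-2}$.
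\end{abstract}

\section{Introduction}
A random variable $X$ on $\{0,1,2,\dots\}$ with mass function $q$ is \textit{ultra log-concave} (ULC) if its support is an interval and
\begin{equation}\label{ulc}
q(n)^2\ge\Big(1+\frac1n\Big)\,q(n-1)\,q(n+1)\qquad\text{for all }n\ge1.
\end{equation}
It is \textit{ultra log-concave of order $d$}, or ULC($d$), if its support is an interval in $\{0,\dots,d\}$ and $q(n)/\binom dn$ is log-concave. These classes were studied by Liggett \cite{L} and Pemantle \cite{Pem} in connection with negative dependence. The \textit{R\'enyi entropy} of order $\alpha$ is
$$H_\alpha(X)=\frac1{1-\alpha}\log\sum_nq(n)^\alpha .$$
Its limits are the Shannon entropy $H_1$ and the min-entropy $H_\infty=-\log\max_nq(n)$.
\vskip2mm
Let $X$ be ULC with mean $\mu$, let $Z\sim\Pois(\mu)$, and consider the inequality
\begin{equation}\label{poisson}
H_\alpha(X)\le H_\alpha(Z).
\end{equation}
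Johnson \cite{J} proved it for $\alpha=1$, and Yu \cite{Y} proved the binomial analogue for ULC($d$). See \cite{CW,D} for recent extensions of these two results on Shannon entropy. Marsiglietti and Melbourne \cite{MM2} obtained both inequalities for all $\alpha\le1$, and observed that both fail for $\alpha>1$ when the mean is small. At the other end of the scale, Jakimiuk et al.\ \cite{JMNS} proved (\ref{poisson}) for $\alpha=\infty$ and integral $\mu$. Aravinda \cite{A} then gave counterexamples for $\alpha=\infty$ with $1<\mu<2$. His examples are \textit{ultra log-affine} laws, namely Poisson laws conditioned on $\{0,\dots,N\}$.
\vskip2mm
Thus, for an integral mean, (\ref{poisson}) holds at $\alpha=1$ and at $\alpha=\infty$. Does it hold in between, and if not, which distribution replaces the Poisson law? We find that (\ref{poisson}) fails at every intermediate order and every positive mean, and that the maximizers are, in most cases, laws of the type used in \cite{A} up to their last atom.

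Given $\mu>0$, an integer $N>\mu$ and $0<\theta\le1$, let $T_{N,\theta}$ be the ULC law
$$q(n)=C\,\frac{\lambda^n}{n!}\quad(0\le n<N),\qquad q(N)=\theta\,C\,\frac{\lambda^N}{N!},$$
where $C,\lambda>0$ are the unique constants giving total mass $1$ and mean $\mu$. The law $T_{N,1}$ is ultra log-affine, and $\theta$ interpolates between consecutive values of $N$.

\begin{theorem}\label{shape}
Let $1<\alpha<\infty$ and $\mu>0$. The maximum of $H_\alpha$ over ULC laws with mean $\mu$ is attained. Every maximizer $q$ has finite support $\{0,\dots,N\}$, so that $\Pois(\mu)$ is not a maximizer, and
\begin{equation}\label{form}
q(n)=\begin{cases}C\,\lambda^n/n!\,,&0\le n\le M,\\[1mm] \big(b\,(L-n)\big)^{1/(\alpha-1)},&M<n\le N,\end{cases}
\end{equation}
for some $1\le M\le N$, $\,C,\lambda,b>0$ and $L\in(N,N+1]$. If $\alpha\ge2$ or $\mu\ge7$, then every maximizer is one of the laws $T_{N,\theta}$.
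\end{theorem}

For $\alpha=2$ we obtain an exact counterpart of the theorem of Jakimiuk et al.

\begin{theorem}\label{two}
Let $\mu$ be a positive integer. Among ULC laws with mean $\mu$, the collision probability $\sum_nq(n)^2$ is minimized by the ultra log-affine law on $\{0,1,\dots,5\mu-1\}$ with mean $\mu$, and by no other law.
\end{theorem}

To locate the cut-off for other orders, put
$$h(\mu)=H_\alpha(\Pois(\mu)),\qquad\Lambda=\mu+\frac{\alpha}{(\alpha-1)\,h'(\mu)},\qquad\kappa=\frac{3\alpha-1}{\alpha-1}.$$

\begin{theorem}\label{large}
Fix $1<\alpha<\infty$. As $\mu\to\infty$, $\ \Lambda=\kappa\mu-\frac{\alpha+1}{6(\alpha-1)}+O(1/\mu)$. There is $c=c(\alpha)>0$ such that, for all large $\mu$, the maximizer $X_\mu$ in Theorem \ref{shape} is unique, its support ends at $\Lambda+O(1)$, and its law is $T_{\lfloor\Lambda\rfloor,1}$ unless $\Lambda$ is within $e^{-c\mu}$ of an integer. Moreover, with $Z\sim\Pois(\mu)$,
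\begin{equation}\label{gap}
H_\alpha(X_\mu)-H_\alpha(Z)=(1+o(1))\,\frac{\E[(Z-\Lambda)_+]}{2\mu}\asymp\mu^{-3/2}e^{-(\kappa\log\kappa-\kappa+1)\mu}.
\end{equation}
\end{theorem}

In contrast with the Poisson law, the binomial law remains optimal in a central range of parameters.

\begin{theorem}\label{binomial}
Fix $1<\alpha<\infty$ and $0<p<1$, and let $p_\alpha=\frac{\alpha-1}{4\alpha-2}$. If $\min(p,1-p)>p_\alpha$, then for all large $d$, $\Bin(d,p)$ is the unique maximizer of $H_\alpha$ among ULC($d$) laws with mean $dp$. If $\min(p,1-p)<p_\alpha$, then for all large $d$ it is not a maximizer.
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item \textbf{The power tail does occur.} Let $1<\alpha<\log_2(8/3)$ and let $q(n)=(b(L-n)_+)^{1/(\alpha-1)}$ be a mass function with $L$ slightly larger than $3$. Since $(4/3)^{1/(\alpha-1)}>2$, (\ref{ulc}) holds strictly at $n=1$, and it holds at $n=2$ because $q(3)$ is small. So $q$ is ULC and is not of the form $T_{N,\theta}$. It is the unique maximizer for its mean, since any other law $\tilde q$ with that mean satisfies
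$$\sum(\tilde q^{\,\alpha}-q^\alpha)>\alpha\sum q^{\alpha-1}(\tilde q-q)\ge\alpha b\sum(L-n)(\tilde q(n)-q(n))=0.$$
\item \textbf{Scope.} Outside the ranges of Theorems \ref{two} and \ref{large}, we determine the form of the maximizers but claim neither uniqueness nor the value of $N$. The constant $7$ has not been optimized.
\end{enumerate}
\end{remark}

The localization and degrees of freedom methods of \cite{MM1,JMNS} maximize convex functionals. Here a convex functional has to be minimized over a non-convex set, and we work with first-order conditions instead. We express them through a twice-summed residual, as is done for log-concave maximum likelihood estimators in \cite{DR}. Power profiles like the tail in (\ref{form}) are familiar from R\'enyi entropy maximization without shape constraints (see \cite{JV}).

\section{The shape of a maximizer}
Throughout, $\beta=\alpha-1>0$, $\ \Delta^2f(n)=f(n+1)-2f(n)+f(n-1)$, and mass functions vanish at negative integers. We use the following known comparison (\cite{W}, \cite[Theorem 2.3]{MM2}).

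\step{Fact I} Let $W$ have support $\{0,\dots,d\}$ or $\{0,1,2,\dots\}$. If $X$ has a log-concave density with respect to the law of $W$ and $\E[X]=\E[W]$, then $\E[\varphi(X)]\le\E[\varphi(W)]$ for all convex $\varphi$.
\vskip2mm
In particular, a ULC variable with mean $\mu$ satisfies $\mathrm{Var}(X)\le\mu$,
\begin{equation}\label{tail}
\E[X(X-1)\cdots(X-k+1)]\le\mu^k,\qquad\Prob\{X\ge n\}\le e^{-\mu}(e\mu/n)^n\quad(n\ge\mu).
\end{equation}
A ULC($d$) variable is ULC, and also satisfies $\Prob\{|X-\mu|\ge t\}\le2e^{-2t^2/d}$.

\subsection{First-order conditions}
In this subsection we treat both classes, writing ULC $=$ ULC($\infty$) and taking $0<\mu<d\le\infty$. The class is closed under pointwise limits and second moments are bounded, so its members with mean $\mu$ form a compact subset of $\ell^1$. Hence $\sum q^\alpha$ attains its minimum.

Let $q$ be a minimizer, with support $\{K,\dots,N\}$, $N\le d$, and variance $\sigma^2$. A point mass is beaten by the Poisson or binomial law, so $\sigma^2>0$. Define
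$$S=\sum_nq(n)^\alpha,\qquad m=\frac1S\sum_nn\,q(n)^\alpha,\qquad b=\frac{S(\mu-m)}{\sigma^2},$$
$$\ell(n)=S-b(n-\mu),\qquad g(n)=q(n)^\beta-\ell(n).$$
These choices give $\sum g(n)q(n)=\sum n\,g(n)q(n)=0$. We may therefore set
\begin{equation}\label{w}
w(j)=-\sum_ng(n)q(n)\,(n-j)_+=-\sum_ng(n)q(n)\,(j-n)_+,\qquad j\in\mathbb Z.
\end{equation}
Then $\Delta^2w=-gq$, and $w(j)=0$ unless $K<j<N$. We call $j$ \textit{tight} if $K<j<N$ and the inequality defining the class is an equality at $j$.

\begin{lemma}\label{kkt}\hfill
\begin{enumerate}
\item[(a)] $w\ge0$, and $j$ is tight whenever $w(j)>0$. Also $g(K)\le0$, and $g(N)\le0$ if $N<\infty$.
\item[(b)] If $K\ge1$, then $\ell(K-1)\le0$. If $N<d$, then $\ell(N+1)\le0$.
\item[(c)] If $d=\infty$, then $b\ge S-\sum_nq(n)^\beta q(n-1)>0$.
\item[(d)] If $K=0$ and $N<\infty$, then $b\mu\le\sum_nn\,q(n)\big(q(n-1)^\beta-q(n)^\beta\big)\le\frac\beta\alpha S$.
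\end{enumerate}
\end{lemma}

\begin{proof}
For small $\varepsilon\ge0$, let $q_\varepsilon(n)$ be one of
$$q(n)e^{-\varepsilon(n-j)_+},\qquad q(n)+\varepsilon\mathbf 1_{\{n=k\}},\qquad(1-\varepsilon)q(n)+\varepsilon q(n-1).$$
Here $k=K-1$ or $k=N+1$ as in (b), and the third curve is used only for $d=\infty$. Up to normalization these sequences belong to the class; for the third, this is closure under convolution \cite{L}. They and their $\varepsilon$-derivatives are $O(A^n/n!)$ for some $A$, so the sums below may be differentiated termwise.

Since $\sigma^2>0$, the implicit function theorem gives smooth functions $\xi,\zeta$, vanishing at $0$, such that $q_\varepsilon(n)e^{\xi(\varepsilon)+\zeta(\varepsilon)n}$ has mass $1$ and mean $\mu$. This law is in the class. Its derivative at $\varepsilon=0$ is $\tilde v=v+(\xi'(0)+\zeta'(0)n)q$, where $v$ is the derivative of $q_\varepsilon$, and $\sum\ell\tilde v=0$. Minimality gives
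$$0\le\sum q^\beta\tilde v=\sum g\tilde v=\sum gv.$$

The first curve yields $w(j)\ge0$. If $K<j<N$ is not tight, negative $\varepsilon$ is also allowed, and so $w(j)=0$. The rest of (a) follows from $w(K+1)=-g(K)q(K)$ and $w(N-1)=-g(N)q(N)$. The second curve yields (b). The third yields the first inequality in (c). The second one is H\"older's inequality, which is strict because $q$ is not proportional to its shift.

For (d), write $(n+1)q(n+1)/q(n)=e(n)t(n)$ on $\{0,\dots,N\}$, where $e(n)=1$ if $d=\infty$ and $e(n)=d-n$ otherwise, and where $t$ is non-increasing with $t(N)=0$. Let $u(n)=e(n)t(n)-n$. At a tight point $j$ we have $t(j-1)=t(j)$, so
$$\Delta^2u(j)=e(j+1)\big(t(j+1)-t(j)\big)\le0.$$
On the support, $u(n)-\sum_{0<j<N}\Delta^2u(j)(n-j)_+$ is affine. Hence, by (a),
$$0\le-\sum_jw(j)\Delta^2u(j)=\sum_ng(n)q(n)u(n)=\sum_nn\,q(n)\big(g(n-1)-g(n)\big),$$
which is the first inequality in (d). By Young's inequality, the middle expression in (d) is at most $\frac\beta\alpha\sum_nn\big(q(n-1)^\alpha-q(n)^\alpha\big)=\frac\beta\alpha S$.
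\end{proof}

\subsection{A ratio inequality}
\begin{lemma}\label{ratio}
Let $X$ be ULC with mean $\mu$ and mass function $q$. If $n>\mu$ and $q(n-1)q(n)>0$, then
$$r:=\frac{n\,q(n)}{q(n-1)}\le\mu+\frac{\mu^2}{n(n-\mu)}.$$
\end{lemma}

\begin{proof}
Let $\sigma^2=\mathrm{Var}(X)$. The quantity $(k+1)q(k+1)-rq(k)$ is non-negative for $k<n$ and non-positive for $k\ge n$. Multiplying by $n-k$ and summing gives $\E[X(n+1-X)]\ge r(n-\mu)$, that is,
$$(r-\mu)(n-\mu)\le\mu-\sigma^2.$$
Summing over $k<n$ without weights gives $\mu\ge r\,\Prob\{X<n\}$. By Cantelli's inequality, $\Prob\{X<n\}\ge(n-\mu)^2/(\sigma^2+(n-\mu)^2)$, so
$$(r-\mu)(n-\mu)^2/\mu\le\sigma^2.$$
Adding the two displays proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{shape}}
Let $d=\infty$ and $s=1/\beta$. Since $b>0$, we can write
\begin{equation}\label{L}
\ell(n)=b(L-n),\qquad L=\mu+\frac Sb=\mu+\frac{\sigma^2}{\mu-m}.
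\end{equation}
If $N=\infty$, then $g(n)>0$ for $n\ge L$, so $w(j)<0$ for $j\ge L$, which is impossible. Thus $N<\infty$, and $g(N)\le0$ gives $\ell(N)>0$. Parts (b) and (d) of Lemma \ref{kkt} now give
\begin{equation}\label{NL}
K=0,\qquad N<L\le N+1,\qquad L\ge(2+s)\mu.
\end{equation}
On $\{0,\dots,N\}$ let $\psi=\beta\log q-\log\ell$, which has the sign of $g$. For $0<n<N$,
$$\Delta^2\psi(n)\le D(n):=-\log\Big(1-\frac1{(L-n)^2}\Big)-\beta\log\Big(1+\frac1n\Big),$$
with equality at tight points. The key point is that $D$ is increasing.

\step{Claim I} Formula (\ref{form}) holds for some $M$ with $g(M)\le0$. If $M<N$, then also $D(M)\ge0$.
\begin{proof}
If $w\equiv0$, then $\psi\equiv0$ and we take $M=1$. Otherwise, consider any $i\le M-2$ with $w(i)=w(M)=0$ and $w>0$ strictly between $i$ and $M$. Since $\Delta^2w=-gq$, the function $\psi$ is negative at $i$ and at $M$. It is positive somewhere between them, because $w$ is not convex there.

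Let $k$ maximize $\psi$ on $[i,M]$. Then $i<k<M$, so $k$ is tight and $D(k)=\Delta^2\psi(k)\le0$. Hence $\psi$ is concave on $[0,k]$. As $\psi(i)<\psi(k)$, we get $\psi(n)\le\psi(i)<0$ for all $n\le i$. If $i\ge1$, the second formula in (\ref{w}) would give $w(i)>0$. So $i=0$.

It follows that $\{w>0\}=\{1,\dots,M-1\}$. These points are tight, and $g=0$ on $(M,N]$, which is (\ref{form}). If $M<N$, then $\psi(k)>\psi(M)$ and $\psi(M)<0=\psi(M+1)$. So $\Delta^2\psi(j)>0$ for some $j\le M$, and $D(M)>0$.
\end{proof}

\step{Claim II} If $\alpha\ge2$ or $\mu\ge7$, then $M\ge N-1$.
\begin{proof}
Suppose $M\le N-2$. Put $n=N-1$ and $x=L-n\in(1,2]$, so that $g(n)=0$ and $g(n-1)\le0$.

First let $\alpha\ge2$, that is, $s\le1$. From $D(M)\ge0$ and $L-M\ge x+1$,
$$1+\frac1M\le\Big(1+\frac1{x(x+2)}\Big)^s\le1+\frac s{x(x+2)}.$$
Thus $sn>sM>3x$, and in particular $n\ge5$. By (\ref{NL}), $\mu\le\frac{n+x}{2+s}\le\frac n2$, so Lemma \ref{ratio} gives $r\le\mu(1+1/n)$. On the other hand, $r\ge n\big(\frac x{x+1}\big)^s\ge\frac{nx}{x+s}$. Using $1<x\le sn$, we obtain
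$$1+\frac1n\ge\frac r\mu\ge\frac{(2+s)\,nx}{(x+s)(n+x)}\ge\frac{(2+s)\,n}{(1+s)(n+1)}\ge\frac{3n}{2(n+1)}.$$
This says $3n^2\le2(n+1)^2$, which is false for $n\ge5$.

Now let $s>1$ and $\mu\ge7$. Since $S\ge(N+1)^{-\beta}$ and $q(n)^\beta=Sx/(L-\mu)\ge S/(N+1)$, we have $q(n)\ge(n+2)^{-1-s}$. By (\ref{NL}), $n\ge3\mu-2$ and $1+s\le(n+2-\mu)/\mu$. Hence (\ref{tail}) gives
$$n\log\frac n\mu-n+\mu\le\frac{n+2-\mu}{\mu}\,\log(n+2).$$
Let $k=7n/\mu\ge19$. Then $n+2\le\frac\mu7(k+2)$, and consequently $\frac7\mu\log(n+2)\le\log(k+2)$. Multiplying the last display by $7/\mu$, we get
$$G(k):=k\log\frac k7-k+7-\frac{k-5}7\log(k+2)\le0.$$
But $G(19)>0.8$, and $G'(k)\ge\log\frac k7-\frac17\big(1+\log(k+2)\big)>0$ for $k\ge19$.
\end{proof}

If $M\ge N-1$, then (\ref{form}) and (\ref{ulc}) show that $q$ is some $T_{N,\theta}$. This proves Theorem \ref{shape}. \qed
\vskip2mm
We record two properties for later use. Summing $nq(n)$ shows that any $X\sim T_{N,\theta}$ satisfies
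\begin{equation}\label{lambda}
\lambda\,\Prob\{X\le N-2\}\le\mu\le\lambda.
\end{equation}
For a maximizer, we take $\theta=1$ when $M=N$. Therefore
\begin{equation}\label{theta}
\theta<1\quad\Longrightarrow\quad q(N)^\beta=S\,\frac{L-N}{L-\mu}.
\end{equation}

\section{Collision probability at an integral mean}
\subsection{A Bessel inequality}
Let $I_0,I_1$ be the modified Bessel functions and $y(x)=I_0(x)/(I_0(x)-I_1(x))$. We bound $y$ by the standard comparison method for Riccati equations (see \cite{RS}).

\step{Fact II} $2x-1+x^{-2}<y(x)<2x-\frac12$ for $x\ge2$.
\begin{proof}
The bounds hold at $x=2$, where $I_0=2.2795\ldots$, $I_1=1.5906\ldots$ and $y=3.30\ldots$. From $I_0'=I_1$ and $I_1'=I_0-I_1/x$ we get $y'=\Phi(x,y):=2y-1-y(y-1)/x$. For $x\ge2$ and $z=x^{-2}$,
\begin{align*}
\Phi\big(x,2x-\tfrac12\big)-2&=-\frac3{4x}<0,\\
\Phi(x,2x-1+z)-\Big(2-\frac{2z}x\Big)&=(1-2z)\Big(1-\frac2x\Big)+\frac{z(1-z)}x>0.
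\end{align*}
So $y$ has no first point of contact with either bound.
\end{proof}

\subsection{Proof of Theorem \ref{two}}
Let $\alpha=2$, let $\mu\ge1$ be an integer, and let $q$ be a minimizer of $\sum q^2$. By Theorem \ref{shape}, $q$ is some $T_{N,\theta}$. Put $a(n)=\lambda^n/n!$ and $u=q/C$, with $a(-1)=0$.

\step{Claim I} $L>5\mu-1+\frac1{4\mu^2}$. In particular $N\ge5\mu-1$.
\begin{proof}
Let $Y$ have mass function $\rho=q^2/S$, so that $\E[Y]=m>0$. Let $W_t$ have mass function proportional to $t^{2n}/(n!)^2$. Then $\E[W_t^2]=t^2$ and $\E[W_t]=tI_1(2t)/I_0(2t)$. Choose $t$ with $\E[W_t]=m$. Since $(n!)^2\rho(n)$ is log-concave, Fact I gives $\E[Y^2]\le t^2$. By Lemma \ref{kkt}(d) and the Cauchy--Schwarz inequality,
$$\frac\mu{L-\mu}\le\sum_nn\sqrt{\rho(n)\rho(n-1)}-m\le t-m=\frac t{y(2t)}.$$
By (\ref{L}), $\mu-m=\sigma^2/(L-\mu)\le\mu/(L-\mu)$. Thus $t\ge\mu\ge1$, and Fact II gives
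$$L-\mu>\mu\Big(4-\frac1t+\frac1{4t^3}\Big)\ge4\mu-1+\frac1{4\mu^2},$$
because the bracket is increasing on $[1,\infty)$.
\end{proof}

\step{Claim II} $N\le5\mu-1$.
\begin{proof}
Suppose $N\ge5\mu$. Lemma \ref{ratio} with $n=N-1\ge4\mu$ gives $\lambda\le\mu+\frac1{12}\le N/2$. Hence $a(N)\le a(N-1)/2$, and $a$ decreases from there on. It follows that
$$\big(a(N-1)-\theta a(N)\big)^2+\theta^2a(N)^2\ge\big(a(N-1)-a(N)\big)^2+a(N)^2\ge\sum_{n\ge N}\big(a(n)-a(n-1)\big)^2.$$
Since also $u\le a$, Lemma \ref{kkt}(c) gives
$$\frac1{L-\mu}\ge\frac{\sum_{n\ge0}(u(n)-u(n-1))^2}{2\sum_nu(n)^2}\ge\frac{\sum_{n\ge0}(a(n)-a(n-1))^2}{2\sum_na(n)^2}=\frac1{y(2\lambda)}.$$
As $\lambda\ge\mu\ge1$, Fact II yields $L<\mu+4\lambda-\frac12<5\mu\le N$, contrary to (\ref{NL}).
\end{proof}

\step{Claim III} $\theta=1$.
\begin{proof}
We now know that $N=5\mu-1$. If $\theta<1$, then (\ref{theta}) and Claim I give
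$$q(N)>\frac S{16\mu^3-4\mu^2+1}.$$
Let $\mu=1$. Then $3=\sum(4-n)q(n)\le\sqrt{30S}$, so $q(4)>3/130$. The mean condition reads $\lambda^2/2+\lambda^3/3+3u(4)=1$. Since $\lambda\ge1$, we get $u(4)\le1/18$ and $\sum u\ge8/3$. Thus $q(4)\le1/48<3/130$, a contradiction.

Let $\mu\ge2$. Then $S\ge1/(5\mu)$, so $q(N)>1/(80\mu^4)$. By (\ref{tail}) with $k=N-1$, we have $N!\,q(N)\le\mu^{N-1}$. Together these give $(5\mu)!<400\,\mu^{5\mu+3}$. However,
$$(5\mu)!\ge\sqrt{10\pi\mu}\,(5\mu/e)^{5\mu}\ge7.9\cdot21^\mu\mu^{5\mu},$$
and $7.9\cdot21^\mu>400\mu^3$ for all $\mu\ge2$.
\end{proof}
The three claims show that $q$ is $T_{5\mu-1,1}$. \qed

\section{Large means}
This section proves Theorem \ref{large}. Let $\pi_t$ be the $\Pois(t)$ mass function, let $S_t=\sum\pi_t^\alpha$, and let $m_t$ and $V_t$ be the mean and variance of the Conway--Maxwell--Poisson law $\pi_t^\alpha/S_t$. We need the following expansions of Gaunt et al.\ \cite[Theorem 1.1 and Proposition 3.1]{GIOS}.

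\step{Fact III} As $t\to\infty$, $\ S_t\sim\alpha^{-1/2}(2\pi t)^{-\beta/2}$, and
$$t-m_t=\frac\beta{2\alpha}+\frac{\alpha^2-1}{24\alpha^2t}+O(t^{-2}),\qquad\alpha V_t=t+O(t^{-1}).$$

Differentiation gives $h'(t)=\frac\alpha\beta(t-m_t)/t$ and $h''(t)=\frac\alpha\beta(m_t-\alpha V_t)/t^2$. So $h'(\mu)\sim1/(2\mu)$, $h''$ is bounded at infinity, and $\Lambda=\mu+\mu/(\mu-m_\mu)$ has the stated expansion.

Call a quantity \textit{negligible} if it is $O(e^{-c'\mu})$ for some $c'=c'(\alpha)>0$. Let $q$ be any law $T_{N,\theta}$ with mean $\mu$ and $N-1\ge2\mu$. For $n\ge2\mu$, Fact I bounds the mass that $q$ or $\pi_\mu$ gives to $[n,\infty)$ by $2^{-n}e^\mu\le(\sqrt e/2)^n$. By (\ref{lambda}), $\lambda-\mu$ is negligible. Hence $q(n)/\pi_\mu(n)-1$ is negligible, uniformly for $n\le2\mu$. Consequently, for each fixed $k$ and uniformly in $N$ and $\theta$,
\begin{equation}\label{close}
\sum_nn^k\big(|q(n)-\pi_\mu(n)|+|q(n)^\alpha-\pi_\mu(n)^\alpha|\big)\quad\text{is negligible.}
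\end{equation}

\subsection{The cut-off}
By Theorem \ref{shape} and (\ref{NL}), estimate (\ref{close}) applies to every maximizer when $\mu$ is large. By (\ref{L}) and Fact III, $L-\Lambda$ is then negligible, so $N=\Lambda+O(1)$. By (\ref{theta}), $L-N$ is negligible if $\theta<1$. Choose $c>0$ so that both of these quantities are eventually smaller than $\frac12e^{-c\mu}$ in absolute value. If $\Lambda$ is not within $e^{-c\mu}$ of an integer, then $\theta=1$ and $N=\lfloor\Lambda\rfloor$, which determines the maximizer.

\subsection{Uniqueness}
Suppose instead that $|\Lambda-n_0|\le e^{-c\mu}$ for an integer $n_0$. Then either $N=n_0$, or $N=n_0-1$ and $\theta=1$. Let $P_\nu$ be the ultra log-affine law on $\{0,\dots,n_0-1\}$ with mean $\nu$, and let $\lambda_\nu$ be its parameter. Every maximizer has the form
$$q_\varepsilon=(1-\varepsilon)P_\nu+\varepsilon\mathbf 1_{\{n_0\}},\qquad\nu=\frac{\mu-n_0\varepsilon}{1-\varepsilon},$$
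with $\varepsilon\ge0$ negligible, and hence with $\nu\in[\mu-1,\mu]$. The law $q_\varepsilon$ is ULC exactly when $n_0\varepsilon\le(1-\varepsilon)\lambda_\nu P_\nu(n_0-1)$. The right side decreases with $\varepsilon$, so the admissible $\varepsilon$ with $\nu\in[\mu-1,\mu]$ form an interval.

Let $f(\nu)=(\sum P_\nu^\alpha)^{1/\alpha}$. For this computation, let $\sigma^2,\sigma_3$ be the second and third central moments of $P_\nu$, and let $m,V$ be the mean and variance of the law proportional to $P_\nu^\alpha$. With respect to $\log\lambda_\nu$, the first two derivatives of $\nu$ are $\sigma^2$ and $\sigma_3$, and those of $\log f$ are $m-\nu$ and $\alpha V-\sigma^2$. Therefore
$$\sigma^4\,\frac{f''(\nu)}{f(\nu)}=(\nu-m)^2+(\nu-m)\frac{\sigma_3}{\sigma^2}+\alpha V-\sigma^2\longrightarrow\Big(\frac\beta{2\alpha}\Big)^2+\frac\beta{2\alpha}>0,$$
uniformly for $\nu\in[\mu-1,\mu]$, by Fact III and (\ref{close}) applied to $P_\nu$. So $f$ is convex on this interval for large $\mu$. Its perspective $\varepsilon\mapsto(1-\varepsilon)f\big(\frac{\mu-n_0\varepsilon}{1-\varepsilon}\big)$ is then convex, and
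$$\sum q_\varepsilon^\alpha=\big((1-\varepsilon)f(\nu)\big)^\alpha+\varepsilon^\alpha$$
is strictly convex in $\varepsilon$. The maximizer is thus unique.

\subsection{The entropy gain}
Write the maximizer as $q=(\pi_\lambda-\delta)/(1-\eta)$, where $\delta(n)=0$ for $n<N$, $\ \delta(N)=(1-\theta)\pi_\lambda(N)$, $\ \delta(n)=\pi_\lambda(n)$ for $n>N$, and $\eta=\sum\delta$. Let $Q=\sum_{n\ge N}\pi_\lambda(n)$, which is negligible. Since $N=\Lambda+O(1)$ and $N/\lambda\to\kappa>1$, the terms $\pi_\lambda(n)$ decay geometrically beyond $N$, and
\begin{equation}\label{order}
Q\asymp\pi_\lambda(N)\asymp\sum_n(n-\Lambda)_+\pi_\lambda(n).
\end{equation}
The mean condition gives $\lambda-\mu=\sum(n-\mu)\delta(n)=O(\mu Q)$. Also $\sum(\pi_\lambda-\delta)^\alpha=S_\lambda+O(Q^\alpha)$. Let $\approx$ denote equality up to $Q$ times a negligible quantity. Using $\alpha/\beta=h'(\mu)(\Lambda-\mu)$, we get
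\begin{align*}
H_\alpha(X_\mu)-h(\mu)&\approx h(\lambda)-h(\mu)+\frac\alpha\beta\log(1-\eta)\\
&\approx h'(\mu)\sum_n(n-\Lambda)\delta(n)\approx h'(\mu)\sum_n(n-\Lambda)_+\pi_\lambda(n).
\end{align*}
The last step holds because $L-\Lambda$ is negligible, $N<L\le N+1$, and either $\delta(N)=0$ or $L-N$ is negligible. By (\ref{order}), the errors are of smaller order than the final term.

Replacing $\lambda$ by $\mu$ changes that term by a factor $1+o(1)$. Indeed, $\pi_\lambda/\pi_\mu\to1$ uniformly on $[0,\mu^2]$, and in both sums the terms with $n>\mu^2$ contribute $o(Q)$. Finally, Stirling's formula with $N=\kappa\mu+O(1)$ gives $\pi_\mu(N)\asymp\mu^{-1/2}e^{-(\kappa\log\kappa-\kappa+1)\mu}$. This proves (\ref{gap}). \qed

\section{Ultra log-concavity of finite order}
We finish with the proof of Theorem \ref{binomial}. Here $\mu=dp$, and negligible means $O(e^{-c'd})$ for some $c'=c'(\alpha,p)>0$.

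\step{Claim I} Let $S$ and $\ell$ be formed from $\Bin(d,p)$, or from a law on $\{0,\dots,d\}$ with mean $dp$ that is uniformly within a negligible distance of it. Then
$$\frac{\ell(d)}S\longrightarrow\frac{2\alpha-1}{\alpha p}\,(p-p_\alpha)\qquad\text{as }d\to\infty.$$
\begin{proof}
Since $S\ge(d+1)^{-\beta}$, it suffices to treat the binomial law. Let $z=(n-\mu)/\sigma$ with $\sigma^2=dp(1-p)$. For $|z|\le\log d$, Stirling's formula gives
$$q(n)^\alpha=(2\pi\sigma^2)^{-\alpha/2}e^{-\alpha z^2/2}\Big(1+\frac{\alpha(1-2p)}{6\sigma}(z^3-3z)+O\Big(\frac{1+z^6}d\Big)\Big).$$
The remaining terms are smaller than any power of $1/d$. By Poisson summation, so is the error in replacing the lattice sum of a polynomial times a Gaussian by its integral. Hence
$$m-\mu\longrightarrow\frac{\alpha(1-2p)}6\Big(\frac3{\alpha^2}-\frac3\alpha\Big)=-\frac{\beta(1-2p)}{2\alpha}.$$
It remains to note that $\ell(d)/S=1-(\mu-m)/p$.
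\end{proof}

If $\Bin(d,p)$ is a maximizer, then $\ell(d)>0$ by Lemma \ref{kkt}(a). This is impossible for $p<p_\alpha$ and large $d$. The reflection $n\mapsto d-n$ covers $p>1-p_\alpha$.

Now let $p_\alpha<p<1-p_\alpha$, let $d$ be large, and let $q$ be a maximizer. After a reflection, we may assume $b\ge0$. Since $\ell(K)>0$, Lemma \ref{kkt} gives in turn $K=0$, $\ b<S/\mu$, and $N\ge\min(d,2\mu-1)$. So the set
$$J=\big\{n:\ |n-\mu|\le\tfrac12d\min(p,1-p)\big\}$$
lies in $[1,N-2]$. The mass of $q$ outside $J$ is negligible.

\step{Claim II} All of $1,\dots,N-2$ are tight.
\begin{proof}
From $\ell(N)>0$ and $\ell(\mu)=S$ we get $\ell\ge S/d\ge(d+1)^{-\alpha}$ on $[0,N-1]$. So $g<0$ on $[0,N-1]\setminus J$. On $J$ we have $\ell\ge S/2$, hence $\Delta^2\log\ell=\log(1-b^2/\ell^2)=O(d^{-2})$, while $\Delta^2\log q\le-\log(1+1/d)$. Thus $\psi=\beta\log q-\log\ell$ is strictly concave on $J$.

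Suppose $w(j)=0$ with $1\le j\le N-2$. Then $\Delta^2w(j)\ge0$, so $g(j)\le0$. If $g$ were non-negative at points of $[0,N-1]$ on both sides of $j$, those points would lie in $J$, and strict concavity would give $g(j)>0$. So $g<0$ on all of $[0,j-1]$ or on all of $[j+1,N-1]$. As $g(N)\le0$, one of the two formulas in (\ref{w}) gives $w(j)>0$, a contradiction.
\end{proof}

By Claim II, there is $\lambda>0$ with $(n+1)q(n+1)=\lambda(d-n)q(n)$ for $0\le n\le N-2$. Summing over $n$ shows that $\lambda-p/(1-p)$ is negligible. Since $q$ and $\Bin(d,p)$ both have negligible mass outside $J$, their difference is uniformly negligible.

By Claim I, $\ell(d)/S$ is bounded below by a positive constant. So $\ell>0$ on $[0,d]$, and Lemma \ref{kkt}(b) forces $N=d$. As $q(d)$ is negligible, $g(d)<0$, and hence $w(d-1)>0$. Therefore $d-1$ is tight as well, and $q$ is $\Bin(d,p)$. \qed

\begin{thebibliography}{30}
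\bibitem{A} Aravinda, H. {\it A note on the maximum probability of ultra log-concave distributions.} arXiv:2502.20486, 2025.

\bibitem{CW} Chen, Z. and Wang, S. {\it High-dimensional ultra-log-concave distributions.} arXiv:2609.23994, 2026.

\bibitem{D} Daly, F. {\it The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support.} arXiv:2610.26543, 2026.

\bibitem{DR} D\"umbgen, L. and Rufibach, K. {\it Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency.} Bernoulli, 15(1), 40--68, 2009.

\bibitem{GIOS} Gaunt, R. E., Iyengar, S., Olde Daalhuis, A. B. and Simsek, B. {\it An asymptotic expansion for the normalizing constant of the Conway--Maxwell--Poisson distribution.} Annals of the Institute of Statistical Mathematics, 71, 163--180, 2019. Numbering as in arXiv:1612.06618.

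\bibitem{JMNS} Jakimiuk, J., Murawski, D., Nayar, P. and S{\l}obodianiuk, S. {\it Log-concavity and discrete degrees of freedom.} Discrete Mathematics, 347(6), 114020, 2024.

\bibitem{J} Johnson, O. {\it Log-concavity and the maximum entropy property of the Poisson distribution.} Stochastic Processes and their Applications, 117(6), 791--802, 2007.

\bibitem{JV} Johnson, O. and Vignat, C. {\it Some results concerning maximum R\'enyi entropy distributions.} Annales de l'Institut Henri Poincar\'e (B), 43(3), 339--351, 2007.

\bibitem{L} Liggett, T. M. {\it Ultra logconcave sequences and negative dependence.} Journal of Combinatorial Theory, Series A, 79(2), 315--325, 1997.

\bibitem{MM1} Marsiglietti, A. and Melbourne, J. {\it Geometric and functional inequalities for log-concave probability sequences.} Discrete \& Computational Geometry, 2023. arXiv:2004.12005.

\bibitem{MM2} Marsiglietti, A. and Melbourne, J. {\it Concentration inequalities for log-concave sequences.} arXiv:2205.08293.

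\bibitem{Pem} Pemantle, R. {\it Towards a theory of negative dependence.} Journal of Mathematical Physics, 41(3), 1371--1390, 2000.

\bibitem{RS} Ruiz-Antol\'in, D. and Segura, J. {\it A new type of sharp bounds for ratios of modified Bessel functions.} Journal of Mathematical Analysis and Applications, 443(2), 1232--1246, 2016.

\bibitem{W} Whitt, W. {\it Uniform conditional variability ordering of probability distributions.} Journal of Applied Probability, 22(3), 619--633, 1985.

\bibitem{Y} Yu, Y. {\it On the maximum entropy properties of the binomial distribution.} IEEE Transactions on Information Theory, 54(7), 3351--3353, 2008.
\end{thebibliography}
\end{document}
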